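\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\eps{\varepsilon}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cM{\mathcal M}
\def\cD{\mathcal D}
\def\cL{\mathcal L}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\de{\,\mathrm d}
\def\la{\langle}
\def\ra{\rangle}
\def\oq{\bar q}
\def\oD{\overline\Delta}

\title{Lifetimes of Pure States in the Shattered Phase\\ of Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
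Below the dynamical transition, the equilibrium Langevin dynamics of a spherical spin glass remains in one pure state for an exponentially long time. The Franz--Parisi barrier is a classical lower bound for the exponent. We prove an explicit upper bound, given by the same variational problem with one concavity constraint removed. It applies to strictly replica symmetric finite mixtures without external field whose plateau satisfies a stability condition.

For non-pure mixtures with a nondegenerate discontinuous dynamical transition, the two bounds agree to leading order at the transition, and the exponent follows a $3/2$ power law with an explicit constant. Under a concavity condition they agree exactly. On a nonempty open set of mixtures, we further show that the Franz--Parisi barrier is the exact exponential rate of the mixing time from a Gibbs-typical initial point. For pure models we obtain an upper bound that vanishes linearly at the transition, but not matching bounds. The proof turns a layer-by-layer lower bound for the free energy into an escape route.
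\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\cS_N$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$. Write $R(x,y)=\la x,y\ra/N$ and $|x|=R(x,x)^{1/2}$. This paper concerns the Hamiltonian
\[
H(x)=\sum_{p=2}^P\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^N g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}
\]
with independent standard Gaussian coefficients. Its covariance is $N\xi(R(x,y))$, where $\xi(q)=\sum_p\gamma_p^2q^p$ is the \textbf{mixture}. The temperature is absorbed into $\xi$. For $A\subseteq\cS_N$, set
\[
Z(A)=\int_Ae^{H(x)}\de x,\qquad \mu(A)=Z(A)/Z(\cS_N),
\]
where $\mathrm dx$ is the uniform probability measure. \textbf{Langevin dynamics} is the $\mu$-reversible diffusion $(\sigma_s)_{s\ge0}$ on $\cS_N$ with generator $\cL=\Delta+\la\nabla H,\nabla\cdot\ra$ and semigroup $P_s$. We start it from a Gibbs sample $\sigma_0=\sigma\sim\mu$.

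The phase of interest is described by the functions
\[
f(q)=\xi(q)+q+\log(1-q),\qquad \phi(q)=\tfrac12\big(\xi(1)+f(q)\big).
\]

\begin{definition}\label{def:shattered}
The mixture $\xi$ is \textbf{shattered} if $f<0$ on $(0,1)$, and there is $q_*\in(0,1)$ such that $f'(q_*)=0$ and $f''<0$ on $[q_*,1)$. In this case we write $F_*=\phi(q_*)$.
\end{definition}

The first condition is strict replica symmetry in the sense of Huang and Sellke \cite{HS23a}. The second is the plateau equation of mode coupling theory, together with a stability condition. The pure model $\xi(q)=\beta^2q^p$, $p\ge3$, is shattered for all $\beta$ strictly between the dynamical transition
\[
\beta_d=\sqrt{\tfrac{p-1}{p}\big(\tfrac{p-1}{p-2}\big)^{p-2}}
\]
and the static transition $\beta_c$.

In this phase $\mu$ splits into exponentially many pure states, each with self-overlap $q_*$ and free energy $F_*$. The correlation $R(\sigma_0,\sigma_s)$ falls to the plateau $q_*$ and stays there until the dynamics leaves its initial state. Finding the exponential rate of this time is the basic problem of activated dynamics in mean-field glasses.

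Franz and Parisi \cite{FP95} introduced the natural static candidate. For $|t|<1$, call a continuous non-increasing function $\chi$ on $[t^2,1]$ a \textbf{profile} if $\chi(r)\le1-r$, with equality near $r=1$. Define
\begin{equation}\label{eq:J}
J_t(\chi)=\xi(t)+\frac12\left\{\log(1-t^2)+\xi'(t^2)\chi(t^2)+\int_{t^2}^1\Big(\xi''(r)\chi(r)+\frac1{\chi(r)}-\frac1{1-r}\Big)\de r\right\}.
\end{equation}
The \textbf{Franz--Parisi potential} is the continuous function
\[
V(t)=\inf\{J_t(\chi):\chi\text{ is a concave profile}\}.
\]
It is the free energy of the points at overlap $t$ with $\sigma$, and it has a local maximum $V(q_*)=F_*$. The depth of the adjacent valley is the \textbf{Franz--Parisi barrier}
\[
\Delta_V=F_*-\min_{[t_V,q_*]}V,\qquad t_V=\max\{t\in[0,q_*):V(t)\ge F_*\}.
\]
A bottleneck argument shows that escape takes time at least $e^{N\Delta_V-o(N)}$. There is no general reason for this to be sharp. The overlap is only one coordinate, and the points that dominate $V(t)$ might be separated from the initial state by further barriers.

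\subsection{Main Results}

We bound all such hidden barriers at once, by dropping the concavity constraint. Let
\[
U(t)=\inf\{J_t(\chi):\chi\text{ is a profile}\},
\]
which is evaluated in closed form in Lemma~\ref{lem:U}, and let
\[
\Delta_U=F_*-\min_{[t_U,q_*]}U,\qquad t_U=\sup\big(\{0\}\cup\{t\in[0,q_*):U(t)>F_*\}\big).
\]
One has $0<t_V<q_*$ and $0<\Delta_V\le\Delta_U$. Probabilities below are over the disorder, the initial point and the noise.

\begin{theorem}\label{thm:main}
Let $\xi$ be shattered and $T=e^{\gamma N}$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\gamma<\Delta_V$, then $R(\sigma_0,\sigma_T)\to q_*$ in probability.
\item If $\gamma>\Delta_U$, then $\P[R(\sigma_0,\sigma_T)\le t_V+\eps]\to1$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

Thus the lifetime of the plateau has exponent between $\Delta_V$ and $\Delta_U$. Part (b) is the main contribution. The next result shows that it determines the exponent near the dynamical transition. Below, $\xi$ is exactly at this transition, so $\tau$ plays the role of $\beta^2/\beta_d^2-1$.

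\begin{theorem}\label{thm:critical}
Let $\xi$ be a mixture that is not a monomial. Suppose that $f'\le0$ on $[0,1)$, that $f''(0)<0$, and that for some $q_d\in(0,1)$,
\[
f'(q_d)=0,\qquad f'''(q_d)<0,\qquad f''<0\text{ on }(q_d,1).
\]
Then $\ell=\frac12(1-q_d)^3\xi'''(q_d)$ lies in $(\frac12,1)$, and $(1+\tau)\xi$ is shattered for small $\tau>0$. As $\tau\downarrow0$, both of its barriers $\Delta_V$ and $\Delta_U$ equal
\begin{equation}\label{eq:three-halves}
(1+o(1))\,\frac{q_d^{3/2}}{3\sqrt{1-\ell}}\left(1+\sqrt{\frac{\ell}{2\ell-1}}\right)\tau^{3/2}.
\end{equation}
If in addition $3\xi'''(q_d)^2<2\xi''(q_d)\xi''''(q_d)$, then $\Delta_V=\Delta_U$ for all small $\tau>0$.
\end{theorem}

The hypotheses for \eqref{eq:three-halves} hold, after scaling, for every positive combination of $q^3$ and $q^4$. The mixture
\begin{equation}\label{eq:example}
\xi(q)=\tfrac1{16}q^2+\tfrac{119}{96}q^3+\tfrac8{11}q^{11}
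\end{equation}
satisfies the additional inequality as well. The replica symmetric barrier, computed from $\phi$, would have $2$ in place of the parenthesis in \eqref{eq:three-halves}. So replica symmetry breaking at the bottleneck changes the exponent at leading order, although the Gibbs measure is replica symmetric.

Leaving a state is weaker than reaching equilibrium. To address the latter, let
\[
\oD=\max_{t\in[0,q_*]}\Big\{\max_{s\in[t^2,1)}\phi(s)-U(t)\Big\}\ \ge\ \Delta_U .
\]

\begin{theorem}\label{thm:mixing}
For shattered $\xi$ and $T=e^{\gamma N}$, we have in probability
\[
\|P_T(\sigma,\cdot)-\mu\|_{\rm TV}\longrightarrow
\begin{cases}1&\text{if }0<\gamma<\Delta_V,\\ 0&\text{if }\gamma>\oD.\end{cases}
\]
For some $P$, there is a nonempty open set of $(\gamma_2,\dots,\gamma_P)$ on which $\xi$ is shattered and $\oD=\Delta_V$.
\end{theorem}

On this open set, the mixing time from a Gibbs-typical point is $e^{N\Delta_V+o(N)}$. Pure models are the borderline case $\ell=1/2$ of \eqref{eq:three-halves}. For them we obtain the following.

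\begin{corollary}\label{cor:pure}
If $\xi(q)=\beta^2q^p$ with $p\ge3$ and $\beta_d<\beta<\beta_c$, then $\Delta_U\le\beta(\beta-\beta_d)q_*^p$.
\end{corollary}

\begin{remark}
We do not identify the exponent when $\Delta_V<\Delta_U$, and we make no claim of sharpness for pure models. We also do not treat temperatures below the static transition, or worst-case initial points.
\end{remark}

\subsection{Previous Approaches to Activated Dynamics}

The plateau was predicted for spherical models in \cite{CHS93}. Barrat, Franz and Parisi \cite{BFP97} studied the potential of \cite{FP95} in mixed models, including replica symmetry breaking near the barrier. Physicists have approached the escape itself through dynamical instantons \cite{LI99,Riz21} and by counting the saddles around a minimum \cite{RBC19}.

On the rigorous side, exponentially small spectral gaps were established in \cite{BJ18,GJ19}; see \cite{BK26} for recent spectral gap bounds in mixed models. The gap is sensitive to the deepest trap, which need not carry Gibbs mass. Shattering and metastability were proved in \cite{BJ24,AMS23}, and the latter uses the Franz--Parisi potential to bound escape times from below. The bottleneck half of Theorem~\ref{thm:main}(a) is an argument of this kind. Dembo and Subag \cite{DS25} derived the limiting dynamics from a Gibbs sample on bounded time scales. Fast sampling and weak Poincar\'e inequalities are known when $f''<0$ everywhere \cite{HMP24,HMRW24}, a condition that excludes a plateau. We know of no earlier upper bound on the lifetime in the shattered phase that matches a lower bound, or whose exponent vanishes at the dynamical transition.

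Our starting point is the proof of the Parisi lower bound by Huang and Sellke \cite{HS23a}. Following Subag \cite{Sub18}, they build the free energy from topologically trivial, full RSB, 1RSB and replica symmetric layers. We show that layers of three of these types can be built continuously in their base point, provided the replica symmetric ones satisfy $f''\le0$. The potential $U$ is the free energy attainable with these layers alone.

The relaxation from $V$ to $U$ is analogous to the extended Parisi formula of \cite{AMS21}. The continuous layers combine Subag's Hessian ascent \cite{Sub21} with ideas from stochastic localization \cite{Eld13,AMS22,HMP24}. Increments shaped by a resolvent of the Hessian also appear in \cite{JSS25}.

\section{The Relaxed Potential and Preliminaries}

Until Section~\ref{sec:evaluate}, $\xi$ is a fixed shattered mixture. We write w.h.p.\ for probability tending to $1$. The symbol $o(1)$ denotes a term tending to $0$ in probability as $N\to\infty$, with all other parameters fixed.

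\subsection{Proof Outline for Theorem~\ref{thm:main}}

If $T$ is large, a function $u=P_T\psi$ has small Dirichlet energy. It is therefore almost locally constant outside a set $B$ of small free energy. It suffices to join $\sigma$ to the far side of the barrier by a chain of short steps that avoids $B$. Nothing is known about the shape of $B$.

\paragraph{A Ray in the Ball}
In Section~\ref{sec:geometry} we find points $y_q$ with $|y_q|^2=q$ that lead from the origin to $\sigma$. Each maximizes a topologically trivial model, which forces it to vary continuously with $q$. The part $q\le q_*$ crosses the barrier. The part $q\ge q_*$ joins $\sigma$ to the center of its state, and is steered by a noisy observation of $\sigma$.

\paragraph{Lifting the Ray to the Sphere}
In Section~\ref{sec:lift} we construct a random continuous map from the ball to $\cS_N$. The image of $y$ avoids any given set whose free energy is less than an explicit TAP-type free energy of $y$. Along the ray this quantity is $U$, so the image of the ray is the required chain.

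\subsection{Solving the Relaxed Problem}

Let $\chi_0(r)=\min\{1-r,\xi''(r)^{-1/2}\}$. It equals $1-r$ exactly where $f''(r)\le0$, and in particular on $[q_*,1]$. For $q\in[0,1)$ define
\begin{gather*}
\cT(q)=\frac12\log(1-q)+\frac12\int_q^1\Big(\xi''\chi_0+\frac1{\chi_0}-\frac1{1-r}\Big)\de r,\\
\lambda(q)=-f'(q)\mathbf 1\{q\ge q_*\}\ge0,\qquad
t(q)=\sqrt{q-\big(\xi'(q)+\lambda(q)\big)\chi_0(q)^2}.
\end{gather*}
Note that $\cT'=-\frac12(\xi''\chi_0+1/\chi_0)$. For $q\ge q_*$ we have $\xi'(q)+\lambda(q)=q/(1-q)$, so $t(q)=q$. Finally set
\begin{gather*}
\phi_\lambda(s)=\phi(s)+\tfrac\lambda2(1+s),\qquad
\cM(t,q,\lambda)=\xi(t)+\lambda t+\sqrt{(q-t^2)(\xi'(q)+\lambda)},\\
W(q)=\cM(t(q),q,\lambda(q))+\cT(q).
\end{gather*}

\begin{lemma}\label{lem:U}
The map $q\mapsto t(q)$ is an increasing homeomorphism of $[0,q_*]$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $q\le q_*$ and $t=t(q)$, the infimum defining $U(t)$ is attained at $r\mapsto\chi_0(r\vee q)$. Moreover
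\begin{equation}\label{eq:U}
U(t)=W(q)=\xi(t)+\xi'(q)\chi_0(q)+\cT(q),\qquad U'(t)=\xi'(t)-\frac t{\chi_0(q)}.
\end{equation}
\item For $q\ge q_*$ and $\lambda=\lambda(q)$, we have $W(q)=\phi_\lambda(q)=\max_{[q_*,1)}\phi_\lambda$.
\item For $t\in[0,1)$, we have $U(t)\le V(t)\le\phi(t)$ and $V(-t)\le V(t)$. Also $U(q_*)=V(q_*)=F_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
A shattered mixture is not quadratic, so $\chi_0$ is piecewise smooth with negative derivative. Hence
\[
(q-\xi'\chi_0^2)'=1-\xi''\chi_0^2-2\xi'\chi_0\chi_0'>0\qquad\text{for }q>0,
\]
which gives the first claim.

For (a), let $L=\chi_0(q)$ and let $\chi$ be a profile. On $[q,1]$, the function $\chi_0$ minimizes the integrand in \eqref{eq:J} pointwise. On $[t^2,q]$ we use $1/\chi\ge2/L-\chi/L^2$, together with $\xi''\le L^{-2}$ and $\chi\le\chi(t^2)$. This gives
\[
\xi'(t^2)\chi(t^2)+\int_{t^2}^q\Big(\xi''\chi+\frac1\chi\Big)
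\ge\frac{2(q-t^2)}L+\chi(t^2)\Big(\xi'(q)-\frac{q-t^2}{L^2}\Big)=2L\xi'(q),
\]
with equality for $\chi\equiv L$. The formula for $U$ follows, and differentiating it in $q$ gives $U'$.

The first equality in (b) follows by substituting
\begin{equation}\label{eq:T-RS}
\cT(q)=\tfrac12\{\log(1-q)+\xi(1)-\xi(q)-(1-q)\xi'(q)\},\qquad q\ge q_*.
\end{equation}
The second holds because $\phi_\lambda$ is concave on $[q_*,1)$ and $\phi_\lambda'(q)=0$.

For (c), the concave profile $1-(r\vee t)$ has $J_t=\phi(t)$. Also $\xi(-t)\le\xi(t)$, and $U(q_*)=F_*$ by (a) and (b).
\end{proof}

\subsection{Preliminary Estimates}

We use the following known facts. In \ref{F:deriv}, \ref{F:parisi} and \ref{F:gs}, the Hamiltonian may have any polynomial mixture $\zeta$, including a linear term.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:deriv} For each $K$, with probability $1-e^{-cN}$, the $k$-th derivative of the Hamiltonian has operator norm at most $CN^{1-k/2}$ for all $k\le3$ and $|x|\le K$. See \cite[Section 2.3]{HS23a}.

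\item\label{F:semi} Uniformly in $|m|\le1$, the empirical spectral law of $\nabla^2H(m)$ is within bounded-Lipschitz distance $o(1)$ of the semicircle law of variance $\xi''(|m|^2)$. This is the observation behind \cite{Sub21}. For fixed $m$ the Hessian is a bounded-rank perturbation of a scaled GOE matrix, whose spectrum has large deviations of speed $N^2$ \cite{BG97}. One then uses a net and \ref{F:deriv}.

\item\label{F:parisi} The free energy converges to $\inf J_0(\chi)$ over concave profiles, with $\zeta$ in place of $\xi$. This is the Crisanti--Sommers formula \cite{Tal06,Che13}. Deviations of fixed size have probability at most $e^{-cN}$. Since $f\le0$, for our model $\frac1N\log Z(\cS_N)\to V(0)=\xi(1)/2$.

\item\label{F:gs} The maximum on $\cS_N$, divided by $N$, converges to a limit that is at most $\sqrt{\zeta'(1)}$, again with exponential concentration. The limit equals $\sqrt{\zeta'(1)}$ if $\zeta''(1)\le\zeta'(1)$. See \cite{CS17}.

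\item\label{F:KR} Let $\widetilde H$ have mixture $\zeta$ with no linear term, and write $\zeta_k=\zeta^{(k)}(1)$. Suppose that $w^2>\zeta_2$, $w>0$, and
\[
\begin{pmatrix}E\\ D\end{pmatrix}=\Sigma v,\qquad
\Sigma=\begin{pmatrix}\zeta_0&\zeta_1\\ \zeta_1&\zeta_1+\zeta_2\end{pmatrix},\qquad D=w+\frac{\zeta_2}w .
\]
Consider the critical points $x$ of $\widetilde H$ on $\cS_N$ for which $(\widetilde H(x)/N,R(\nabla\widetilde H(x),x))$ is within $\eps$ of $(E,D)$. As $N\to\infty$ and then $\eps\to0$, their expected number has exponential rate at most
\[
\Theta=\frac12\Big(1+\log\frac{w^2}{\zeta_1}+\frac{\zeta_2}{w^2}-\la v,\Sigma v\ra\Big).
\]
This is \cite[Theorem 3.1]{BSZ20} for non-pure models and follows from \cite{ABC13} for pure ones. The logarithmic potential of the semicircle law has been evaluated as in \cite[Section 3.4]{HS23a}.
\end{enumerate}

We will also use a measure version of the Gram matrix arguments in \cite{HS23a}.

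\begin{lemma}\label{lem:gram}
Let $\pi$ be a probability measure on $\cS_N$, let $w\in\cS_N$, and let $a,\beta>0$ and $0<\eps\le a^2$. Then the set
\[
A=\{x:R(x,w)\ge a,\ \ \pi(R(\cdot,x)\ge a^2-\eps)\le\beta\}
\]
satisfies $\pi(A)\le\beta/\eps$.
\end{lemma}

\begin{proof}
We have $a^2\pi(A)^2\le|\int_Ax\de\pi|^2=\iint_{A\times A}R\de\pi\de\pi\le(a^2-\eps)\pi(A)^2+\beta\pi(A)$.
\end{proof}

\section{The Landscape around a Gibbs Sample}\label{sec:geometry}

\subsection{Planting}

Let $g\in\mathbb R^N$ be an independent standard Gaussian vector. For $\lambda\ge0$ define
\[
Y_\lambda=\lambda\sigma+\sqrt\lambda\,g,\qquad H^\lambda(x)=H(x)+\la Y_\lambda,x\ra,\qquad Z^\lambda(A)=\int_Ae^{H^\lambda(x)}\de x .
\]
By Bayes' rule, the law of $\sigma$ given $(H,Y_\lambda)$ is proportional to $Z^\lambda$.

Under the \textbf{planted law}, $\sigma$ is uniform and $H=\widehat H+N\xi(R(\cdot,\sigma))$, where $\widehat H$ is an independent Hamiltonian with mixture $\xi$. Its density with respect to the true law of $(H,\sigma)$ is $Z(\cS_N)/\E Z(\cS_N)$, which is $e^{o(N)}$ by \ref{F:parisi}. So any event that has planted probability $1-e^{-cN}$ holds w.h.p. Under the planted law, $H^\lambda$ is itself a planted Hamiltonian with mixture $\xi_\lambda(s)=\xi(s)+\lambda s$.

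Consider the slice
\[
\mathrm{Sl}(t,q)=\{y\in\mathbb R^N:R(y,\sigma)=t,\ |y|^2=q\}.
\]
On it, the planted $H^\lambda$ is the sum of $N\xi_\lambda(t)$, a Gaussian constant of variance $O(N)$, and a spherical Hamiltonian with mixture
\begin{equation}\label{eq:slice}
\zeta(s)=\xi_\lambda\big(t^2+(q-t^2)s\big)-\xi_\lambda(t^2).
\end{equation}

\begin{lemma}\label{lem:bands}
For any fixed nondegenerate closed interval $I\subseteq[-1,1]$, $\lambda\ge0$ and $a\in[0,1)$,
\[
\frac1N\log Z\big(R(\cdot,\sigma)\in I\big)\le\sup_IV+o(1),\qquad
\frac1N\log Z^\lambda\big(R(\cdot,\sigma)\ge a\big)\le\max_{[a,1)}\phi_\lambda+o(1),
\]
where $V(\pm1)=-\infty$. Consequently $\iint R^2\de\mu\de\mu=o(1)$.
\end{lemma}

\begin{proof}
Apply \ref{F:parisi} to \eqref{eq:slice} with $q=1$ and $\lambda=0$. Substitute $r=t^2+(1-t^2)s$ and multiply the profile by $1-t^2$. After adding $\xi(t)$ and the volume term $\frac12\log(1-t^2)$, we obtain $V(t)$. By \ref{F:deriv}, finitely many values of $t$ suffice for any given accuracy. This proves the first bound.

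The second follows in the same way with $\xi_\lambda$ in place of $\xi$, using the profile $1-(r\vee t)$. This is the band estimate of \cite[Section 3.1]{HS23a}; see also \cite{AMS23}. The last claim holds because $V(t)\le\phi(|t|)<\xi(1)/2$ for $t\ne0$.
\end{proof}

\subsection{The Ray}

The next lemma uses the band recursion of \cite{HS23b}.

\begin{lemma}\label{lem:trivial}
Let $\widetilde H$ have mixture $\zeta$ with $\zeta'(0)>0$ and $\zeta''(1)\le\zeta'(1)$. For each $\delta>0$ there is $\eps>0$ such that, with probability $1-e^{-cN}$, the set $\{x\in\cS_N:\widetilde H(x)/N\ge\sqrt{\zeta'(1)}-\eps\}$ has $|\cdot|$-diameter at most $\delta$.
\end{lemma}

\begin{proof}
The claim is clear if $\zeta$ is linear, so assume it is not. Let $h=\zeta'/\zeta'(1)$, $r_0=0$ and $r_{k+1}=h(r_k)$. The nonzero polynomial $h(r)-r$ is non-increasing on $[0,1]$ and vanishes at $1$. Hence $r_k\uparrow1$.

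Condition on the linear term of $\widetilde H$, and let $e\in\cS_N$ be its direction. By \ref{F:gs} and \ref{F:deriv}, the maximum of $\widetilde H/N$ on $\{R(x,e)=a\}$ is, up to an arbitrarily small error uniform in $a$, at most
\[
a\sqrt{\zeta'(0)}+\sqrt{(1-a^2)(\zeta'(1)-\zeta'(0))}.
\]
This is less than $\sqrt{\zeta'(1)}$ unless $a=\sqrt{r_1}$. So every near-maximizer is close to a near-maximizer on the band $\{R(x,e)=\sqrt{r_1}\}$.

The mixture $\widetilde\zeta$ on this band satisfies
\[
\widetilde\zeta'(s)=(1-r_1)\,\zeta'(1)\,\big(h(r_1+(1-r_1)s)-r_1\big).
\]
It obeys the same hypotheses, and its function $h$ is the original one in the coordinate $r=r_1+(1-r_1)s$. After $k$ repetitions, and for $\eps$ small enough, all near-maximizers are as close as desired to one sphere of radius $\sqrt{1-r_k}$. Each step fails with probability at most $e^{-cN}$. It remains to take $k$ large.
\end{proof}

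For $q\in[0,1)$, let $y_q$ be a measurably chosen maximizer of $H^{\lambda(q)}$ on $\mathrm{Sl}(t(q),q)$. In particular $y_0=0$.

\begin{proposition}\label{prop:ray}
Fix $q\in[0,1)$ and $\delta>0$, and let $\lambda=\lambda(q)$.
\begin{enumerate}[label=(\alph*)]
\item We have $H^\lambda(y_q)/N+\cT(q)=W(q)+o(1)$.
\item There is $\eps>0$ such that w.h.p., $|y-y_q|\le\delta$ for every $y$ satisfying
\[
|R(y,\sigma)-t(q)|\le\eps,\qquad \big||y|^2-q\big|\le\eps,\qquad H^\lambda(y)\ge H^\lambda(y_q)-\eps N.
\]
\item For any $q'\in[0,q]$, there is a fixed finite sequence $q'=s_0,s_1,\dots,s_k=q$ in $[q',q]$ such that w.h.p.\ $|y_{s_i}-y_{s_{i+1}}|\le\delta$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
The case $q=0$ is trivial. Otherwise $0<t(q)^2<q$, so the mixture \eqref{eq:slice} has $\zeta'(0)>0$ and
\[
\zeta''(1)/\zeta'(1)=\xi''(q)\chi_0(q)^2\le1.
\]
Parts (a) and (b) now follow from \ref{F:gs}, Lemma~\ref{lem:trivial} and \ref{F:deriv}.

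The functions $t,\lambda,W,\cT$ are continuous. So by (a) and (b), each $s$ has a neighborhood in which every fixed $s'$ satisfies $|y_s-y_{s'}|\le\delta$ w.h.p. Part (c) follows because $[q',q]$ is connected.
\end{proof}

\subsection{Pure States}

At $t=q_*$, the function $t\mapsto\cM(t,q_*,0)$ has derivative $f'(q_*)=0$ and second derivative $f''(q_*)<0$. Fix a small $r_*>0$ such that $q_*$ is its unique maximizer on $[q_*-r_*,q_*+r_*]$.

Almost surely, $H$ has finitely many critical points on the sphere $\{|y|^2=q_*\}$. For $x\in\cS_N$, let $\by(x)$ be the highest of those with $|R(y,x)-q_*|\le r_*$. Ties are broken lexicographically, and $\by(x)=0$ if there is no such point. The level sets of $\by(\cdot)$ form a finite partition of $\cS_N$ into \textbf{states}.

Let $S$ be the state containing $\sigma$, and write $\by=\by(\sigma)$. Given $(H,S)$, the point $\sigma$ has law $\mu(\cdot\,|\,S)$. Let $\sigma',\sigma''$ be conditionally independent copies of it.

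\begin{proposition}\label{prop:states}
We have
\[
|\by-y_{q_*}|=o(1),\qquad \tfrac1N\log Z(S)\ge F_*-o(1),\qquad R(\sigma,\sigma')=q_*+o(1).
\]
\end{proposition}

\begin{proof}
Write $q=q_*$. By \ref{F:gs} and \ref{F:deriv}, we have $H/N\le\cM(t,r,0)+o(1)$ on $\mathrm{Sl}(t,r)$, uniformly for $(t,r)$ near $(q,q)$. Equality holds at $y_q$. So w.h.p.\ the maximum of $H$ on $\{|y|^2=q,\ |R(y,\sigma)-q|\le r_*\}$ is attained at overlap $q+o(1)$ with $\sigma$. It is then attained at $\by$, and Proposition~\ref{prop:ray}(b) gives the first claim.

The function $s\mapsto H(s\by)/N$ has bounded second derivative. Up to $o(1)$, it lies below $\cM(sq,s^2q,0)$ and touches it at $s=1$. Hence its value and derivative at $s=1$ converge to
\[
E=\xi(q)+q,\qquad D=\frac q{1-q}+q(1-q)\xi''(q).
\]
Apply \ref{F:KR} to $\zeta(s)=\xi(qs)$ with $w=q/(1-q)$. Here $\zeta_1=qw$ and $\zeta_2=q^2\xi''(q)<w^2$. One checks that $D=w+\zeta_2/w$ and $(E,D)=\Sigma v$ for $v=(1,1/w)$. Thus $\la v,\Sigma v\ra=E+D/w$, and
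\[
\Theta=\tfrac12\big(-\log(1-q)-\xi(q)-q\big)=\tfrac12\xi(1)-F_*.
\]
So for each $\eps>0$, w.h.p.\ $\by$ lies in an $H$-measurable set of at most $e^{N(\Theta+\eps)}$ points. Among the corresponding states, those of mass below $e^{-N(\Theta+2\eps)}$ have total mass at most $e^{-\eps N}$. This proves the second claim.

By conditional independence, $\E R(\sigma-\by,\sigma'-\by)\ge0$, and so $\E R(\sigma,\sigma')\ge q-o(1)$. On the other hand, $V\le\phi<F_*$ on $(q,1)$. Lemma~\ref{lem:bands} therefore gives
\[
\P[R(\sigma,\sigma')\ge q+\eps\mid H,\sigma]\le Z\big(R(\cdot,\sigma)\ge q+\eps\big)/Z(S)=o(1).
\]
These two bounds imply the third claim.
\end{proof}

We next show that a set which is small compared to $S$ remains small after $Y_\lambda$ is revealed. Call a random object $B$ \textbf{blind} if, given $(H,S,B)$, the point $\sigma$ has law $\mu(\cdot\,|\,S)$ and $g$ is an independent standard Gaussian.

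\begin{lemma}\label{lem:blind}
Let $B\subseteq\cS_N$ be blind. Fix $q\in(q_*,1)$ and let $\lambda=\lambda(q)$. Then
\[
Z^\lambda(B)\le Z(B)\,e^{N(W(q)-F_*+o(1))}.
\]
\end{lemma}

\begin{proof}
For $x\in\cS_N$, the density of $\lambda x+\sqrt\lambda g$ has the form $k(Y)e^{\la Y,x\ra}$, where $k$ does not depend on $x$. So given $(H,S,B)$, the vector $Y_\lambda$ has density $k(Y)Z^\lambda(S)/Z(S)$. It follows that
\[
\E\left[\frac{Z^\lambda(B)}{Z^\lambda(S)}\,\Big|\,H,S,B\right]=\frac{Z(B)}{Z(S)}.
\]
By Markov's inequality and Proposition~\ref{prop:states}, it remains to show that $Z^\lambda(S)\le e^{N(W(q)+o(1))}$.

Let $\pi=Z^\lambda(\cdot\cap S)/Z^\lambda(S)$, which is the law of $\sigma$ given $(H,S,Y_\lambda)$. Apply Lemma~\ref{lem:gram} with $w=\by/\sqrt{q_*}$, $a=\sqrt{q_*-\eps}$ and $\beta=1/N$. Since $R(\sigma,w)\ge a$ w.h.p., we obtain w.h.p.
\[
Z^\lambda(S)\le N\,Z^\lambda\big(R(\cdot,\sigma)\ge q_*-2\eps\big).
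\]
Now use Lemmas~\ref{lem:bands} and \ref{lem:U}(b), and let $\eps\to0$.
\end{proof}

\section{Lifting Paths from the Ball to the Sphere}\label{sec:lift}

\subsection{A Continuous Layer-by-Layer Construction}

\begin{proposition}\label{prop:lift}
For all $\eps,\delta>0$ there are $\oq\in(q_*,1)$ with $1-\oq\le\delta^2/4$, a constant $\delta'>0$, and a random map $\bx:\{|y|^2\le\oq\}\to\cS_N$, determined by $H$ and finitely many Gaussian seeds, with the following property.

Let $y,y',Y,w$ be random vectors and $B\subseteq\cS_N$ a random set, such that the seeds are independent of $(H,y,y',Y,w,B)$. Suppose that $|y|^2=q$ and $|y'|^2$ are constants in $[0,\oq]$, and that $|Y|,|w|$ are w.h.p.\ bounded by a constant. Write $H_Y=H+\la Y,\cdot\ra$.
\begin{enumerate}[label=(\alph*)]
\item We have $R(\bx(y)-y,w)=o(1)$.
\item If $|y-y'|\le\delta'$ w.h.p., then $|\bx(y)-\bx(y')|\le\delta$ w.h.p.
\item If $\int_Be^{H_Y}\le\exp\big(H_Y(y)+N\cT(q)-\eps N\big)$ w.h.p., then $\bx(y)\notin B$ w.h.p.
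\end{enumerate}
\end{proposition}

\begin{proof}
We choose $\theta=1-\oq$ small, then $\iota>0$ small, then $n$ large, and finally $\delta'$ small.

\emph{The map.} Let $\chi(r)=(1-\iota)\chi_0(r)$ and $\kappa(r)=\chi(r)\sqrt{\xi''(r)}\le1-\iota$. Define the bounded continuous function
\[
\Gamma_r(z)=\frac{\sqrt{1-\kappa(r)^2}}{\max\{\iota^2,\ 1+\kappa(r)^2-\chi(r)z\}}.
\]
Let $\varrho_r$ be the semicircle law of variance $\xi''(r)$. On its support, $\Gamma_r=\sqrt{1-\kappa^2}\sum_{k\ge0}\kappa^kQ_k$, where the $Q_k$ are its orthonormal Chebyshev polynomials. They satisfy $zQ_k=\sqrt{\xi''}\,(Q_{k+1}+Q_{k-1})$. Hence
\begin{equation}\label{eq:moments}
\int\Gamma_r^2\de\varrho_r=1,\qquad \int\Gamma_r\de\varrho_r=\sqrt{1-\kappa(r)^2},\qquad \int z\,\Gamma_r^2\de\varrho_r=2\xi''(r)\chi(r).
\end{equation}
These identities also hold when $\xi''(r)=0$.

Let $g_0,\dots,g_n$ be independent standard Gaussian vectors. Given $y$ with $|y|^2=q$, put $\eta=(\oq-q)/n$, $r_j=q+j\eta$ and $m_0=y$. For $j<n$, let
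\[
v_j=\sqrt\eta\;\Gamma_{r_j}\big(\nabla^2H(m_j)\big)g_j,\qquad m_{j+1}=m_j+v_j .
\]
Define $\bx(y)$ to be the radial projection of $m_n+\sqrt\theta g_n$ onto $\cS_N$.

Conditionally on the past, linear and quadratic forms in $g_j$ concentrate. By \ref{F:deriv}, \ref{F:semi}, \eqref{eq:moments} and induction, the following hold up to $o(1)$:
\begin{equation}\label{eq:steps}
\begin{gathered}
|m_j|^2=r_j,\qquad |v_j|^2=\eta,\qquad R(v_j,g_j)=\sqrt{\eta(1-\kappa(r_j)^2)},\\
R\big(v_j,\nabla^2H(m_j)v_j\big)=2\eta\,\xi''(r_j)\chi(r_j).
\end{gathered}
\end{equation}
Moreover each increment, including $\sqrt\theta g_n$, has overlap $o(1)$ with any bounded vector determined before it. In particular $|m_n+\sqrt\theta g_n|=1+o(1)$, and (a) follows.

\emph{Continuity.} On the event that all $|g_j|\le2$, the points $m_j$ stay in a ball of fixed radius. On compact sets, $(r,z)\mapsto\Gamma_r(z)$ is a uniform limit of polynomials. So on bounded sets of symmetric matrices, $(r,A)\mapsto\Gamma_r(A)$ has an operator-norm modulus of continuity independent of $N$. By \ref{F:deriv} and induction, w.h.p.\ $y\mapsto m_n$ also has a modulus of continuity independent of $N$. This proves (b).

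\emph{Avoidance.} Let $b(r)=(\chi_0(r)^{-2}-\xi''(r))^{1/2}$. For $x\in\cS_N$ define
\[
M(x)=\exp\left(N\sum_{j<n}\Big[b(r_j)\sqrt\eta\,R(g_j,x-m_j)-\tfrac12b(r_j)^2\eta\,|x-m_j|^2\Big]\right).
\]
For fixed $x$, this is the final value of a mean-one martingale in the seeds. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:markov}
\int_Be^{H_Y}M\le N\int_Be^{H_Y}.
\end{equation}

We now evaluate the integrand at $x=\bx(y)$. Taylor's theorem, \ref{F:deriv} and \eqref{eq:steps} give
\[
\frac{H_Y(x)-H_Y(y)}N\ge\eta\sum_{j<n}\xi''(r_j)\chi(r_j)-Cn^{-1/2}-C\theta-o(1),
\]
where $C$ depends only on $\xi$. Next, up to $o(1)$, we have $R(g_j,x-m_j)=R(g_j,v_j)$ and $|x-m_j|^2=1-r_j$. Note that $\sqrt{1-\kappa^2}\ge b\chi_0$, and that $b(r)=0$ unless $\chi_0(r)=1-r$. Therefore
\[
\frac1N\log M(x)\ge\frac\eta2\sum_{j<n}b(r_j)^2\chi_0(r_j)-o(1).
\]
Since $\xi''\chi_0+\frac12b^2\chi_0=-\cT'$, the two sums add up to a Riemann sum for $\cT(q)-\cT(\oq)$, with error $O(\iota)$. Also $\cT(\oq)=\frac12\log\theta+O(\theta^2)$. Thus the parameters can be chosen, uniformly in $q$, so that w.h.p.\ $\bx(y)$ lies in
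\[
G=\Big\{x\in\cS_N:e^{H_Y(x)}M(x)\ge\theta^{-N/2}\exp\big(H_Y(y)+N\cT(q)-\eps N/2\big)\Big\}.
\]

By \eqref{eq:markov} and the hypothesis of (c), w.h.p.\ $B\cap G$ has uniform measure at most $N\theta^{N/2}e^{-\eps N/2}$. This set does not depend on $g_n$. The cone over it, truncated at radius $1+o(1)$, has Lebesgue measure at most $(2\pi e\theta)^{N/2}e^{-\eps N/2+o(N)}$. Where $|g_n|=1+o(1)$, the conditional density of $m_n+\sqrt\theta g_n$ is $(2\pi e\theta)^{-N/2}e^{o(N)}$. Hence $\bx(y)\notin B\cap G$ w.h.p., which proves (c).
\end{proof}

\subsection{Functions of Small Dirichlet Energy}

For a smooth function $u$ from $\cS_N$ to a Hilbert space, let $\cD(u)=\int\|\nabla u\|^2e^H\de x$. The spectral theorem gives
\begin{equation}\label{eq:spectral}
\cD(P_T\psi)\le\frac1T\int\|\psi\|^2e^H\de x.
\end{equation}

\begin{lemma}\label{lem:local}
For each $\eps>0$ there is $\delta>0$ such that the following holds w.h.p. Every smooth $u$ has a set $B(u)$ with $Z(B(u))\le e^{\eps N}\cD(u)$, such that
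\[
\|u(x)-u(x')\|^2\le e^{-\eps N/4}\qquad\text{whenever }x,x'\notin B(u)\text{ and }|x-x'|\le\delta.
\]
\end{lemma}

\begin{proof}
Let $\omega(x)$ be the average of $\|u(z)-u(x)\|^2$ over the cap of angular radius $r$ about $x$. Set $B(u)=\{\omega\ge e^{-\eps N/2}\}$.

If $x$ is uniform and $z$ is uniform in its cap, then by rotation invariance the point at any fixed fraction of the geodesic from $x$ to $z$ is uniform. Integrating along this geodesic and using \ref{F:deriv}, we get
\[
\int\omega e^H\de x\le r^2Ne^{CrN}\cD(u).
\]
For small $r$, Markov's inequality gives the bound on $Z(B(u))$.

If $|x-x'|\le r^2/2$, the caps about $x$ and $x'$ share a cap of radius $r-r^2$. This occupies a fraction at least $(1-r)^N$ of each. Averaging over it gives $\|u(x)-u(x')\|^2\le4(1-r)^{-N}e^{-\eps N/2}$ for $x,x'\notin B(u)$, which suffices for small $r$.
\end{proof}

Given $\eps$, we always take $\delta$ from Lemma~\ref{lem:local} and then $\bx$ from Proposition~\ref{prop:lift}. The seeds are independent of all other randomness.

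\begin{proposition}\label{prop:chain}
Fix $\eps>0$ and $q'\in[0,q_*]$. Let $u$ be a random smooth function, and let $B=B(u)$. Suppose that
\begin{equation}\label{eq:avoid}
\sigma\notin B\ \text{ w.h.p.},\qquad\text{and}\qquad\bx(y_q)\notin B\ \text{ w.h.p.\ for each fixed }q\in[q',\oq].
\end{equation}
Then $\|u(\sigma)-u(\bx(y_{q'}))\|=o(1)$. Condition \eqref{eq:avoid} holds if $u$ is blind and w.h.p.
\begin{equation}\label{eq:small-energy}
\tfrac1N\log\cD(u)\le\min_{[t(q'),q_*]}U-3\eps.
\end{equation}
\end{proposition}

\begin{proof}
Take a sequence $q'=s_0,\dots,s_k=\oq$ from Proposition~\ref{prop:ray}(c) with step size $\delta'$. By Proposition~\ref{prop:lift}(a), $|\bx(y_{\oq})-\sigma|^2=2(1-\oq)+o(1)$. So w.h.p.
\[
\bx(y_{s_0}),\ \dots,\ \bx(y_{s_k}),\ \sigma
\]
is a chain outside $B$ whose steps are at most $\delta$. Since $k$ is fixed, Lemma~\ref{lem:local} gives the first claim.

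Now let $u$ be blind and satisfy \eqref{eq:small-energy}. Then w.h.p.\ $\frac1N\log Z(B)\le W(q)-2\eps$ for all $q\in[q',q_*]$. In particular $\frac1N\log Z(B)\le F_*-2\eps$, so
\[
\P[\sigma\in B\mid H,S,u]\le Z(B)/Z(S)=o(1).
\]
Together with Lemma~\ref{lem:blind} for $q>q_*$, we also get, for every fixed $q\in[q',\oq]$,
\[
\tfrac1N\log Z^{\lambda(q)}(B)\le W(q)-2\eps+o(1).
\]
By Proposition~\ref{prop:ray}(a), this verifies the hypothesis of Proposition~\ref{prop:lift}(c) for $y=y_q$ and $Y=Y_{\lambda(q)}$.
\end{proof}

\section{Confinement and Escape: Proof of Theorem~\ref{thm:main}}

We first measure the position of the dynamics against a reference point that is conditionally independent of $\sigma$. We then show that the dynamics forgets its position within $S$. This lets us replace the reference point by $\sigma_0$.

\begin{lemma}\label{lem:confine}
If $T=e^{\gamma N}$ with $0<\gamma<\Delta_V$, then $R(\sigma_T,\sigma')=q_*+o(1)$.
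\end{lemma}

\begin{proof}
Given $(H,\sigma')$, the law of the trajectory from $\sigma$ is at most $\mu(S)^{-1}$ times the stationary law.

Let $t\in(t_V,q_*)$ minimize $V$ on $[t_V,q_*]$. Let $\vartheta(x)\in[0,1]$ be a smooth function of $R(x,\sigma')$ that equals $1$ at overlap $t$ and vanishes outside $A=\{|R(\cdot,\sigma')-t|\le\eps\}$. By \ref{F:deriv}, $|\cL\vartheta|\le C\mathbf 1_A$. Dynkin's formula shows that a stationary trajectory reaches overlap $t$ by time $T$ with probability at most $(1+CT)\mu(A)$.

For our trajectory, this probability is thus at most $(1+CT)Z(A)/Z(S)$. By Lemma~\ref{lem:bands} and Proposition~\ref{prop:states}, it is $o(1)$ when $\eps$ is small. The overlap starts at $q_*+o(1)$, so w.h.p.\ $R(\sigma_T,\sigma')>t$.

Finally, the conditional probability that $\sigma_T$ lies in any given set $A'$ is at most $Z(A')/Z(S)$. Since $V<F_*$ on $[t,1]\setminus\{q_*\}$, Lemma~\ref{lem:bands} completes the proof.
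\end{proof}

\begin{lemma}\label{lem:forget}
Let $T=e^{\gamma N}$ with $0<\gamma<\Delta_V$. Let $\psi$ be a deterministic function from $\cS_N$ to the unit ball of a Euclidean space. Then $\|P_T\psi(\sigma)-P_T\psi(\sigma'')\|=o(1)$.
\end{lemma}

\begin{proof}
Let $A=\{R(\cdot,\sigma')\ge t_V\}$ and $u=P_T(\psi\mathbf 1_A)$. By Lemma~\ref{lem:confine}, $u$ agrees with $P_T\psi$ up to $o(1)$ at both $\sigma$ and $\sigma''$.

Lemma~\ref{lem:bands} and \eqref{eq:spectral} give $\frac1N\log\cD(u)\le F_*-\gamma+o(1)$. Also $u$ is blind for each of $\sigma$ and $\sigma''$. Apply Proposition~\ref{prop:chain} to both points, with $q'=q_*$, $\eps=\gamma/4$ and the same map $\bx$.

By Proposition~\ref{prop:states}, the two rays pass within $o(1)$ of $\by$ at $q=q_*$. So w.h.p.\ the two chains end at points outside $B(u)$ that are within distance $\delta$ of each other. The claim follows from Lemma~\ref{lem:local}.
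\end{proof}

\begin{lemma}\label{lem:escape}
Let $T\ge e^{\gamma N}$ with $\gamma>\Delta_U$. Let $\rho$ be a blind random point whose law given $H$ is $\mu$, and let the dynamics from $\sigma$ use independent noise. Then w.h.p.\ $R(\sigma_T,\rho)<t_V$.
\end{lemma}

\begin{proof}
Let $A=\{R(\cdot,\rho)\ge t_V\}$ and $u=P_T\mathbf 1_A$. We must show that $u(\sigma)=o(1)$. As before,
\[
\tfrac1N\log Z(A)\le F_*+o(1),\qquad\tfrac1N\log\cD(u)\le F_*-\gamma+o(1).
\]

Suppose first that $U$ exceeds $F_*$ somewhere on $[0,q_*)$. By the definition of $t_U$ and continuity, we can choose $q'$ and $\eps>0$ with
\[
U(t(q'))>F_*+2\eps,\qquad \min_{[t(q'),q_*]}U>F_*-\gamma+4\eps.
\]
Proposition~\ref{prop:chain} gives $u(\sigma)=u(\bx(y_{q'}))+o(1)$. Since $\int ue^H\de x=Z(A)$, the set $B'=\{u\ge1/N\}$ has $Z(B')\le NZ(A)$. By Proposition~\ref{prop:lift}(c), w.h.p.\ $\bx(y_{q'})\notin B'$, as required.

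Otherwise $t_U=0$, and Proposition~\ref{prop:chain} with $q'=0$ gives $u(\sigma)=u(\bx(0))+o(1)$. Given $H$, the point $\bx(0)$ is independent of $\rho$. Therefore
\[
\E[u(\bx(0))\mid H]\le\sup_{z\in\cS_N}\mu\big(R(\cdot,z)\ge t_V\big)\le t_V^{-2}\Big(\iint R^2\de\mu\de\mu\Big)^{1/2}.
\]
The last step bounds the operator norm of the second moment matrix of $\mu$ by its Frobenius norm. The right-hand side is $o(1)$ by Lemma~\ref{lem:bands}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T'=e^{\gamma'N}\le T$ with $0<\gamma'<\Delta_V$. Let $(\sigma'_s)$ be the dynamics from $\sigma'$, driven by independent noise. For fixed $k$, put $\psi(x)=(x/\sqrt N)^{\otimes k}$. Reversibility and Lemma~\ref{lem:forget} give
\begin{align*}
\E R(\sigma_0,\sigma_T)^k
&=\E\la P_{T'}\psi(\sigma),P_{T-T'}\psi(\sigma)\ra\\
&=\E\la P_{T'}\psi(\sigma'),P_{T-T'}\psi(\sigma)\ra+o(1)
=\E R(\sigma'_{T'},\sigma_{T-T'})^k+o(1).
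\end{align*}
So $R(\sigma_0,\sigma_T)$ and $R(\sigma'_{T'},\sigma_{T-T'})$ have the same limit laws along subsequences.

For (a), take $T'=T$ and use Lemma~\ref{lem:confine} with $\sigma$ and $\sigma'$ exchanged. For (b), take $\gamma'=\Delta_V/2$ and use Lemma~\ref{lem:escape} at time $T-T'$ with $\rho=\sigma'_{T'}$.
\end{proof}

\section{Mixing from a Typical Initial Point}

Here we prove the convergence in Theorem~\ref{thm:mixing}. The set to be avoided now depends only on $H$, and we must control how much of it lies near $\sigma$.

\begin{lemma}\label{lem:multiplicity}
Let $B$ depend only on $H$. Fix $q\in(0,1)$ and $\eps>0$, and let $\lambda=\lambda(q)$. There is $a<t(q)$ such that w.h.p.
\[
Z^\lambda\big(B\cap\{R(\cdot,\sigma)\ge a\}\big)\le\mu(B)\,e^{N(W(q)+\oD+\eps)}.
\]
\end{lemma}

\begin{proof}
We first claim that $\max_{[t(q)^2,1)}\phi_\lambda\le W(q)+\oD$. For $q\le q_*$, this is the definition of $\oD$. For $q>q_*$, Lemma~\ref{lem:U}(b) handles $s\ge q_*$, while for $s\in[q_*^2,q_*]$,
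\[
\phi_\lambda(s)-W(q)\le\phi_\lambda(s)-\phi_\lambda(q_*)\le\phi(s)-U(q_*)\le\oD .
\]

Let $\pi=Z^\lambda(\cdot)/Z^\lambda(\cS_N)$, which is the law of $\sigma$ given $(H,Y_\lambda)$. Define
\[
\beta=\frac{e^{N(W(q)+\oD+\eps/2)}}{Z^\lambda(\cS_N)},\qquad G=\{z:\pi(R(\cdot,z)\ge a^2-\eps')\le\beta\}.
\]
If $a$ is close to $t(q)$ and $\eps'$ is small, then $\sigma\in G$ w.h.p.\ by Lemma~\ref{lem:bands}. Lemma~\ref{lem:gram} gives $\pi(G\cap\{R(\cdot,x)\ge a\})\le\beta/\eps'$ for every $x\in\cS_N$. By Fubini's theorem,
\[
\int_G\pi\big(B\cap\{R(\cdot,z)\ge a\}\big)\,\pi(\mathrm dz)\le\pi(B)\beta/\eps'.
\]
Since $\E[\pi(B)\mid H]=\mu(B)$, two applications of Markov's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of the convergence in Theorem~\ref{thm:mixing}]
For $\gamma<\Delta_V$, the set $\{R(\cdot,\sigma)\ge q_*/2\}$ separates the two measures, by Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:bands}.

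Let $\gamma=\oD+5\eps$ with $\eps>0$. Let $p_s$ be the heat kernel with respect to $\mu$, and put $I(s)=\iint p_s\log p_s\de\mu\de\mu$. By \ref{F:deriv}, w.h.p.\ the Bakry--\'Emery curvature of $\cL$ is at least $-C$. The log-Harnack inequality \cite{Wan10} then bounds the relative entropy between $P_1(x,\cdot)$ and $P_1(x',\cdot)$ by a constant times the squared geodesic distance. Hence $I(1)\le CN$.

Define $u_s(x)=\sqrt{p_s(x,\cdot)}\in L^2(\mu)$. Then $I'(s)=-4\cD(u_s)/Z(\cS_N)$. So for some $H$-measurable $s\in[1,T]$, the function $u=u_s$ satisfies $\cD(u)\le CNZ(\cS_N)/T$. Thus w.h.p.\ $B=B(u)$ has $\mu(B)\le e^{-N(\oD+3\eps)}$.

We verify \eqref{eq:avoid} with $q'=0$. Clearly $\sigma\notin B$ w.h.p. For $q>0$, Lemma~\ref{lem:multiplicity} and Proposition~\ref{prop:lift}(c) show that w.h.p.\ $\bx(y_q)$ avoids $B\cap\{R(\cdot,\sigma)\ge a\}$. Its overlap with $\sigma$ is $t(q)+o(1)$, so it avoids $B$. For $q=0$, we apply Proposition~\ref{prop:lift}(c) to $B$ itself, using $\xi(1)/2\le U(0)+\oD$.

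Proposition~\ref{prop:chain} now gives $\|u(\sigma)-u(\bx(0))\|=o(1)$. The same holds for an independent Gibbs sample $\widetilde\sigma$. Hence $P_s(\sigma,\cdot)$ and $P_s(\widetilde\sigma,\cdot)$ are within $o(1)$ in Hellinger distance, and so in total variation. Averaging over $\widetilde\sigma$ gives $\|P_s(\sigma,\cdot)-\mu\|_{\rm TV}=o(1)$, and this distance is non-increasing in $s$.
\end{proof}

\section{Evaluating the Barriers}\label{sec:evaluate}

The remaining arguments are deterministic. By Lemma~\ref{lem:U}(a), for $q\le q_*$,
\begin{equation}\label{eq:equal}
U(t(q))=V(t(q))\qquad\text{whenever }\chi_0\text{ is concave on }[q,1].
\end{equation}

\subsection{Near the Dynamical Transition}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Since $f'$ has a maximum at $q_d$, we have $f''(q_d)=0$. Also $f'''(q_d)=-2(1-\ell)(1-q_d)^{-3}$, so $\ell<1$. Give the degree $p$ probability proportional to $p\gamma_p^2q_d^{p-1}$. Then
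\[
\E[p-1]=\frac1{1-q_d},\qquad \E[(p-1)(p-2)]=\frac{2\ell q_d}{(1-q_d)^2}.
\]
Hence $2\ell-1=(1-q_d)^2\,\mathrm{Var}(p)/q_d>0$. Set
\[
a=\frac{q_d}{1-q_d},\qquad b_+=\frac{1-\ell}{(1-q_d)^3},\qquad b_-=\frac{2\ell-1}\ell\,b_+.
\]

From now on, $\xi$ and $f$ refer to the mixture $(1+\tau)\xi$. For small $\tau$ we still have $f<0$ on $(0,1)$. Further, $f''$ has a simple zero $q_0=q_d+O(\tau)$ and is negative on $(q_0,1)$. We work in a window $|s|\le K\sqrt\tau$, with $K$ a large constant. There
\[
f'(q_0+s)=a\tau-b_+s^2+O(\tau^{3/2}).
\]
So the mixture is shattered, with $q_*=q_0+\sqrt{a\tau/b_+}+O(\tau)$.

Let $q=q_0+x\le q_*$ lie in the window. Write $t=t(q)=q_0+s$ and $\chi=\chi_0(q)$. Put $G(r)=r-\xi'(r)\chi^2$ and $D=G(q)-G(t)$. Since $G(q)=t^2$,
\[
\chi^2=\frac{t(1-t)+D}{\xi'(t)},\qquad\xi'(t)=\frac t{1-t}+f'(t).
\]
When $D$ and $f'(t)$ are $O(\tau)$, substituting into \eqref{eq:U} gives
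\begin{equation}\label{eq:Uprime}
2U'(t)=f'(t)+\frac D{(1-t)^2}+O(\tau^2).
\end{equation}

If $x\ge0$, then $\chi=1-q$ and $t=q+O(\tau)$. Since $G'=O(\sqrt\tau)$ in the window, $D=O(\tau^{3/2})$.

If $x<0$, then $\chi=\xi''(q)^{-1/2}=1-q+(1-\ell)x+O(\tau)$. This gives $t=q-(1-\ell)x+O(\tau)$, that is, $s=\ell x+O(\tau)$. Now $G'(q)=0$, so
\[
\frac D{(1-t)^2}=\frac12\xi'''(q)(t-q)^2+O(\tau^{3/2})=\frac{1-\ell}\ell\,b_+s^2+O(\tau^{3/2}).
\]

In both cases \eqref{eq:Uprime} becomes
\[
2U'(q_0+s)=a\tau-b_\pm s^2+O(\tau^{3/2}),
\]
where $\pm$ is the sign of $s$. Moving left from $q_*$, the function $U$ therefore reaches a minimum near $s=-\sqrt{a\tau/b_-}$. If $K$ is large, it then rises above $F_*$ inside the window. Integrating,
\[
\Delta_U=\tfrac13(a\tau)^{3/2}\big(b_+^{-1/2}+b_-^{-1/2}\big)+O(\tau^2),
\]
which is \eqref{eq:three-halves}.

We next compare $V$ with $U$. For $q\ge q_0$ they agree at $t(q)$, by \eqref{eq:equal}. For $q<q_0$, modify the minimizing profile by replacing $\chi_0$ with its chord on $[q,q_0]$. The chord has slope $-\ell+o(1)\in(-1,0)$, so the new profile is concave. It differs from the old one by $O(\tau)$ on an interval of length $O(\sqrt\tau)$. On this interval $\chi_0$ is the unconstrained minimizer of the integrand in \eqref{eq:J}. Hence $0\le V-U\le O(\tau^{5/2})$ in the window.

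Let $t^\circ$ minimize $U$ on $[t_U,q_*]$. The estimates above give $V<F_*$ on $[t^\circ,q_0]$, and $V\le\phi<F_*$ on $[q_0,q_*)$. Thus $t_V<t^\circ$, and
\[
0\le\Delta_U-\Delta_V\le V(t^\circ)-U(t^\circ)=O(\tau^{5/2}).
\]
Finally, the additional inequality says that $(\xi'')^{-1/2}$ has negative second derivative at $q_d$. In that case \eqref{eq:equal} gives $V(t^\circ)=U(t^\circ)$.
\end{proof}

\begin{remark}
We verify the examples given after Theorem~\ref{thm:critical}. For a positive combination of $q^3$ and $q^4$, both $(1-q)\xi'(q)/q$ and $(1-q)^2\xi''(q)$ have logarithms with negative second derivative. Scale $\xi$ so that the first has maximum $1$, attained at $q_d$. Then $f'\le0$ and $f'''(q_d)<0$. The second function equals $1$ at $q_d$ and decreases afterwards, so $f''<0$ on $(q_d,1)$.

For \eqref{eq:example}, take $q_d=1/2$. The function
\[
f'(q)/q=\tfrac18+\tfrac{119}{32}q+8q^9-\tfrac1{1-q}
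\]
is concave on $[0,\frac12]$ and has a double zero at $\frac12$. With $s=2q-1$,
\[
\xi''=4+\frac{41}8s+\frac5{32}\sum_{j\ge2}\binom9js^j,\qquad\frac1{(1-q)^2}=4\sum_{j\ge0}(j+1)s^j.
\]
Comparing coefficients shows that $f'''(\frac12)<0$ and that $f''<0$ on $(\frac12,1)$. At $q_d$ we have $(\xi'',\xi''',\xi'''')=(4,\frac{41}4,45)$, and $3(\frac{41}4)^2<360$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Let $k=\xi''(q)\chi_0(q)^2\in(0,1]$, so that $t^2=q(1-\frac k{p-1})$. The function $k(1-\frac k{p-1})^{p-2}$ is increasing on $[0,1]$. Hence
\[
\frac t{\chi_0(q)}=\frac{\beta\sqrt{p(p-1)}\;t^{p-1}}{\big(k(1-\frac k{p-1})^{p-2}\big)^{1/2}}\ge p\beta\beta_d\,t^{p-1}.
\]
By \eqref{eq:U}, $U'(t)\le p\beta(\beta-\beta_d)t^{p-1}$. Integrating up to $q_*$ gives the result.
\end{proof}

\subsection{An Open Set with Exact Mixing Exponent}

\begin{proof}[Proof of the last claim in Theorem~\ref{thm:mixing}]
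We first find a polynomial $\varphi$ with $\varphi(0)=\varphi'(0)=0$, and points $0<t_1<a<c<b<1$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\varphi''(0)<0$, and $\varphi<0$ on $(0,1]$;
\item the zeros of $\varphi'$ in $(0,1]$ are $a$ and $b$, and the only zero of $\varphi''$ in $[a,1]$ is a simple zero at $c$;
\item $(1-r)^3\varphi''(r)$ has positive second derivative on $[a,c]$;
\item $\varphi(t_1^2)<\varphi(b)$ and $-\varphi(t_1)<\varphi(b)-\varphi(a)$.
\end{enumerate}
Fix $t_1<a<c$. Choose a smooth $\varphi''$ on $[a,1]$ that satisfies (iii) and changes sign only at $c$, transversally and from positive to negative. Set $\varphi'(a)=0$, and take $\varphi''$ negative enough after $c$ that $\varphi'$ vanishes again at some $b<1$. Extend $\varphi'$ smoothly to be negative on $(0,a)$, with $\varphi'(0)=0>\varphi''(0)$ and $\int_0^b\varphi'=0$. Then (ii)--(iv) hold, with $\varphi(b)=0$. Subtracting a small multiple of $r^2$ ensures (i). All four conditions survive $C^4$ approximation by a polynomial with a double zero at the origin.

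For small $\eps>0$, let
\[
\xi(r)=\sum_{p=2}^P\frac{r^p}p+\eps\varphi(r)+e(r),\qquad\text{so that}\qquad f(r)=\eps\varphi(r)+e(r)-\sum_{p>P}\frac{r^p}p .
\]
Fix $b'\in(b,1)$. We take $P\ge\deg\varphi$ so large that the last sum has $C^4[0,b']$ norm at most $\eps^2$. We let $e$ range over a neighborhood of $0$ in the span of $r^2,\dots,r^P$, small enough that $\|e\|_{C^4[0,1]}\le\eps^2$ and all coefficients of $\xi$ are positive. These mixtures form an open set. By (i) and (ii) they are shattered, with $q_*=b+O(\eps)$. The implicit constants here and below depend only on $\varphi$ and $b'$.

We claim that $U=\phi+O(\eps^2)$ on $[0,q_*]$. For $q\le q_*$ we have $f'(q)=O(\eps q)$ and $\chi_0(q)=1-q+O(\eps)$. It follows that $t(q)=q+O(\eps)$ and $\xi'(q)\chi_0(q)-q=O(\eps q)$. Wherever $\chi_0(r)\ne1-r$, it is the unconstrained minimizer of the integrand. So $\cT(q)$ differs from the right-hand side of \eqref{eq:T-RS} by $O(\eps^2)$. Convexity of $s\mapsto\xi(\sqrt s)$ gives $\xi(t)-\xi(q)\ge\frac{\xi'(q)}{2q}(t^2-q^2)$. Substituting into \eqref{eq:U},
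\[
U(t(q))\ge\phi(q)-\frac{(\xi'(q)\chi_0(q)-q)^2}{2q}-O(\eps^2)=\phi(t(q))-O(\eps^2).
\]
Since $U\le\phi$, the claim follows.

By (ii) and (iv), $\phi<F_*$ on $[t_1^2,q_*)$, so $t_V<t_1$. For $t\in[t_1,q_*]$, the expression maximized in $\oD$ is therefore $F_*-U(t)$. Its maximum there is $\frac\eps2(\varphi(b)-\varphi(a))+O(\eps^2)$, attained at a point $t^\circ$ that tends to $a$ as $\eps\to0$. For $t\le t_1$ the expression is at most $-\frac\eps2\varphi(t_1)+O(\eps^2)$, which is smaller by (iv). Thus $\oD=F_*-U(t^\circ)$.

Finally, in $C^2[0,b']$,
\[
\xi''(r)^{-1/2}=1-r-\tfrac\eps2(1-r)^3\varphi''(r)+O(\eps^2).
\]
By (iii), this is concave on a fixed neighborhood of $[a,c]$. Also $\chi_0(r)=1-r$ for $r\ge c+O(\eps)$. So \eqref{eq:equal} applies at $t^\circ$, and
\[
\oD=F_*-V(t^\circ)\le\Delta_V\le\oD.\qedhere
\]
\end{proof}

\end{document}
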